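\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbb Z}
\newcommand{\op}{\mathrm{op}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{How many lags does a moving average model need\\ to attain the spectral coefficient of determination?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral coefficient of determination $R_q^2$ of Dette and K\"uhnert is the fit of a truncated Fourier series, which need not be a spectral density. For a stationary process of any dimension with square integrable spectral density, and $m\ge q\ge1$, we show that some MA($m$) model has fit at least $R_q^2-C(q/m)^5$, where $C$ is an absolute constant. Univariate examples show that the exponent $5$ cannot be improved, while positivity preserving lag windows reach only $4$. Hence, to attain a fixed target fit up to a small tolerance $\delta$, the order selected from $R_q^2$ must in the worst case be multiplied by a factor of exact order $\delta^{-1/5}$.
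\end{abstract}

\section{Introduction}

Setting all autocovariances beyond lag $q$ to zero is the simplest way to approximate a time series by a moving average (MA), but the result may not be an autocovariance sequence. This difficulty is well known. In signal processing it is handled by projecting onto the valid sequences \citep{ML91,SMM00}, and in spectral analysis and covariance estimation by tapering instead of truncating \citep{Boh60,BL08}.

Recently, \citet{DK26} proposed to measure the fit of an MA($q$) model to a spectral density $f$, and to select an order for a target $\nu\in(0,1)$, by
\begin{equation}\label{eq:R}
 R_q^2=\frac{\|P_qf\|^2}{\|f\|^2},\qquad q_\nu^*=\min\{q\ge0\mid R_q^2\ge\nu\},
\end{equation}
where $P_qf$ is the Fourier series of $f$ truncated at lag $q$ and $\|\cdot\|$ is the $L^2$-norm. They develop inference for both quantities. Since $P_qf$ can take negative values, the fit that an MA($m$) model actually attains is a different quantity, namely
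\begin{equation}\label{eq:Rbar}
 \bar R_m^2=1-\min_{g\in\M_m}\frac{\|f-g\|^2}{\|f\|^2}\ \le\ R_m^2 ,
\end{equation}
where $\M_m$ is the cone of MA($m$) spectral densities. The exact MA($q$) hypothesis is unaffected, because $R_q^2=1$ if and only if $\bar R_q^2=1$. For order selection, however, one would like to conclude from $R_q^2\ge\nu$ that some model of comparable order has fit close to $\nu$.

In this paper, we determine up to absolute constants how far the order selection of \citet{DK26} can be strengthened in this way. For $m\ge q\ge 1$, the largest value of $R_q^2-\bar R_m^2$ among square integrable spectral densities with $1-R_q^2\le\epsilon\le1$ is of order
\begin{equation}\label{eq:Phi}
 \Phi(q/m,\epsilon)=\min\Big\{\Big(\frac qm\Big)^5,\ \frac qm\,\epsilon^{4/5}\Big\}.
\end{equation}
The lower bound comes from explicit univariate processes. It implies that no fixed multiple of $q^*_\nu$ guarantees the fit $\nu$. The upper bound is the harder part. Its constant does not depend on the dimension of the process, and we derive it from an inequality for arbitrary positive semidefinite block matrices, for which stationarity is not needed.

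The best earlier bound of this kind known to us is the classical one obtained by tapering, which is of order $(q/m)^4$. No positivity preserving taper does better (Remark~\ref{rem:taper}), an instance of the saturation of positive linear operators \citep{Kor57}. Approximation by nonnegative polynomials in $L^p$ has been studied in terms of moduli of smoothness \citep{HKY97}, whereas we assume no smoothness. For matrices, \citet{NR22} bound the structured distance from a banded Toeplitz matrix to positive semidefiniteness by shifting the diagonal, and \citet{BDMS22} bound the distance to the semidefinite cone when all principal submatrices of a given size are semidefinite. Section~\ref{sec:main} contains the statements, and the appendix contains the proofs.

\section{Main results}\label{sec:main}

Let $(X_t)_{t\in\Z}$ be a centered, weakly stationary process in $\mathbb R^d$ with autocovariances $\Gamma_k=\mathbb E(X_{t+k}X_t^\top)$ and spectral density $f(\lambda)=(2\pi)^{-1}\sum_k\Gamma_k\mathrm e^{-ik\lambda}$. We assume only that
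\begin{equation}\label{eq:ass}
 0<\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big(f(\lambda)f(\lambda)^*\big)\,\mathrm d\lambda<\infty .
\end{equation}
The cone $\M_m$ consists of the trigonometric polynomials of degree at most $m$ with real $d\times d$ coefficients and Hermitian positive semidefinite values. By the matrix Fej\'er--Riesz theorem, these are the spectral densities of MA($m$) processes, with singular noise allowed. Note that $\bar R_m^2$ is nondecreasing in $m$ and that $\bar R_0^2=R_0^2$.

The two coefficients differ already for the AR(1) process with parameter $0.8$ used by \citet{DK26}, where $R_1^2\approx0.500$ and $\bar R_1^2\approx0.474$. In the following family, the difference persists over a long range of orders.

\begin{example}\label{ex}
Let $d=1$, let $a\ge1$ and $M\ge2$ be integers, put $h=1/(8M^2)$, and let $p$ be one of
\[
 p_0(\lambda)=1-\cos\lambda,\qquad p_\pm(\lambda)=2-\cos\lambda\pm\cos2\lambda .
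\]
Define
\begin{equation}\label{eq:ex}
 f(\lambda)=p(a\lambda)-\frac hM\sum_{k=M+1}^{2M}\big(1-\cos(ka\lambda)\big).
\end{equation}
Since $1-\cos kx\le k^2(1-\cos x)$ and $p\ge p_0$, we have $f(\lambda)\ge p_0(a\lambda)/2\ge0$. Thus $f\in\M_{2Ma}$. With $q=a\deg p$,
\[
 P_mf(\lambda)=p(a\lambda)-h\qquad\text{for all } q\le m\le Ma .
\]
For $p_0$ and $p_-$, this truncation equals $-h$ at the multiples of $2\pi/a$. For $p_+$ it is positive, because $p_+\ge7/8$. Nevertheless, $p_+$ and $p_-$ give the same sequence $(R_k^2)_{k\ge0}$, as the autocovariances agree up to sign.
\end{example}

\subsection{The fit attained by an MA($m$) model}

\begin{theorem}\label{thm:fit}
Let $1\le q\le m$.
\begin{itemize}
\item[(a)] There is an absolute constant $C\ge1$ such that, for every $d\ge1$ and every spectral density satisfying \eqref{eq:ass},
\[
 R_q^2-\bar R_m^2\le C\min\Big\{\Big(\frac qm\Big)^5R_q^2,\ \frac qm\,(1-R_q^2)^{4/5}\Big\}.
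\]
\item[(b)] For every $\epsilon\in(0,1]$, there is a spectral density of the form \eqref{eq:ex} with
\[
 1-R_q^2\le\epsilon\qquad\text{and}\qquad R_q^2-\bar R_m^2\ge2^{-18}\,\Phi(q/m,\epsilon).
\]
One may take $p=p_0$, and for even $q$ also $p=p_-$.
\end{itemize}
\end{theorem}

Multiplying a scalar $f$ by the identity matrix changes neither coefficient, so \eqref{eq:Phi} is the exact order in every dimension. The example explains the exponent $5$: for $Ma\asymp m$, the truncation has negative dips of depth about $(q/m)^2$ on a fraction of about $q/m$ of all frequencies. We have not optimized the constants, and the value of $C$ given by the proof is too large for numerical use.

\begin{remark}\label{rem:taper}
A positivity preserving lag window of order $m$ is a real even sequence $(w_k)_{|k|\le m}$ with $\sum_kw_k\mathrm e^{ik\lambda}\ge0$. Replacing $\Gamma_k$ by $w_k\Gamma_k$ gives a density $f_w\in\M_m$. The window in \eqref{eq:w} below, a discrete version of that of \citet{Boh60}, yields $R_q^2-\bar R_m^2\le\pi^4(q/m)^4$. Conversely, every such window satisfies $|w_q|\le\beta w_0$ with $\beta=\cos(\pi/(\lfloor m/q\rfloor+2))$ \citep{ES28}. For $f(\lambda)=1+\cos q\lambda$, which has $R_q^2=1$, it follows that
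\[
 1-\beta\le(1-w_q)-\beta(1-w_0)\le\sqrt3\,\|f-f_w\| .
\]
Hence every fixed window loses at least a constant times $(q/m)^4$, and Theorem~\ref{thm:fit}(a) requires an approximation adapted to $f$.
\end{remark}

\subsection{Banded covariance matrices}

Consider real block matrices $A=(A_{ts})_{t,s=1}^L$ with $A_{ts}\in\mathbb R^{d_t\times d_s}$, equipped with the inner product $\langle A,A'\rangle=\tr(A^\top A')$ and the Frobenius norm $\|\cdot\|$. Let $B_kA$ be obtained from $A$ by setting the blocks with $|t-s|>k$ to zero, and let
\[
 \K_m=\{G\succeq0\mid B_mG=G\},
\]
where $G\succeq0$ means symmetric and positive semidefinite. These are the covariance matrices of $m$-correlated, possibly nonstationary sequences.

\begin{theorem}\label{thm:mat}
There is an absolute constant $C$ such that, for all $L$, all block sizes, all $A\succeq0$ and all $1\le q\le m$,
\begin{align}
 \dist(A,\K_m)^2&\le\|A-B_qA\|^2+C\Big(\frac qm\Big)^5\|B_qA\|^2,\label{eq:m1}\\
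 \dist(A,\K_m)^2&\le\|A-B_qA\|^2+C\,\frac qm\,\|A-B_qA\|^{8/5}\|A\|^{2/5}.\label{eq:m2}
\end{align}
\end{theorem}

\begin{remark}
Suppose that $T=B_qT$, and that the principal submatrices of $T$ on $m+1$ consecutive times are positive semidefinite, where $q\le m<L$. A band pattern is chordal, so by \citet{GJSW84} there is $A\succeq0$ with $B_mA=T$. Then \eqref{eq:m1} gives $\dist(T,\K_m)^2\le C(q/m)^5\|T\|^2$. In particular, the squares of the negative eigenvalues of $T$ sum to at most $C(q/m)^5\|T\|^2$.
\end{remark}

\subsection{Order estimation}

Let $\bar q_\nu=\min\{m\ge0\mid\bar R_m^2\ge\nu\}$ be the smallest order of an MA model with fit at least $\nu$. Clearly $\bar q_\nu\ge q_\nu^*$. A bound in the other direction needs a tolerance $\delta$ and is governed by
\[
 K(\nu,\delta)=\max\{1,\Psi\},\qquad
 \Psi=\min\Big\{\Big(\frac\nu\delta\Big)^{1/5},\ \frac{(1-\nu)^{4/5}}{\delta}\Big\}.
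\]

\begin{theorem}\label{thm:ord}
There are absolute constants $c_1,C_1>0$ such that the following holds for all $\nu\in(0,1)$ and $0<\delta<\nu/10$.
\begin{itemize}
\item[(a)] In every dimension, \eqref{eq:ass} implies $\bar q_{\nu-\delta}\le C_1K(\nu,\delta)\,q_\nu^*$.
\item[(b)] For every $q\ge1$, there is a univariate MA process of finite order with $q_\nu^*=q$ and $\bar q_{\nu-\delta}\ge c_1K(\nu,\delta)\,q$.
\item[(c)] For even $q$, the process in (b) can be chosen to have the same sequence $(R_k^2)_{k\ge0}$ as a second univariate MA process, for which $\bar q_\nu=q$.
\end{itemize}
\end{theorem}

For fixed $\nu$ we have $K(\nu,\delta)\asymp\delta^{-1/5}$ as $\delta\to0$, so $\bar q_\nu/q_\nu^*$ is unbounded at every level $\nu$. By (c), knowing all coefficients $R_k^2$ exactly does not help. A rule that uses only these coefficients and always secures the fit $\nu-\delta$ must select an order of at least $c_1K(\nu,\delta)q$ for a process that needs only $q$ lags.

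For a univariate linear process $X_t=\sum_j\psi_j\varepsilon_{t-j}$ with Gaussian white noise and $0<\sum_j|j||\psi_j|<\infty$, and for $\alpha\in(0,1/2)$, \citet[Proposition~2.1]{DK26} show that their estimator $\hat q=\hat q_{\nu,\alpha}$ based on $N$ observations satisfies
\begin{equation}\label{eq:DK}
 \lim_{N\to\infty}\mathbb P(\hat q<q_\nu^*)=0,\qquad\limsup_{N\to\infty}\mathbb P(\hat q>q_\nu^*)\le\alpha .
\end{equation}

\begin{corollary}\label{cor}
Let $\nu\in(0,1)$, $0<\delta<\nu/10$ and $k\in\mathbb N$. If $k\ge C_1K(\nu,\delta)$, then $\mathbb P(\bar R^2_{k\hat q}\ge\nu-\delta)\to1$ for every such linear process. If $k<c_1K(\nu,\delta)$, there is such a process with $\limsup_{N\to\infty}\mathbb P(\bar R^2_{k\hat q}\ge\nu-\delta)\le\alpha$.
\end{corollary}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:fit}}\label{sec:A1}

(a) We apply Theorem~\ref{thm:mat}, which is proved independently below, to $A_L=(\Gamma_{t-s})_{t,s=1}^L$. For a block matrix $Z$ of this size, put
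\[
 (\mathcal S_LZ)(\lambda)=\frac1{2\pi L}\sum_{t,s=1}^LZ_{ts}\mathrm e^{-i(t-s)\lambda}.
\]
Then $\mathcal S_L$ maps $\K_m$ into $\M_m$, and the Cauchy--Schwarz inequality along each diagonal gives $\|\mathcal S_LZ\|^2\le\|Z\|^2/(4\pi^2L)$. The Fej\'er means $\mathcal S_LA_L$ converge to $f$ in $L^2$. Therefore
\[
 \dist(f,\M_m)^2\le\liminf_{L\to\infty}\frac{\dist(A_L,\K_m)^2}{4\pi^2L}.
\]
After division by $4\pi^2L$, the quantities $\|A_L\|^2$, $\|B_qA_L\|^2$ and $\|A_L-B_qA_L\|^2$ converge to $\|f\|^2$, $\|P_qf\|^2$ and $\|f-P_qf\|^2$. The claim follows from \eqref{eq:m1} and \eqref{eq:m2}.

\medskip
(b) In Example~\ref{ex}, take $(p,a)=(p_0,q)$, or $(p,a)=(p_-,q/2)$ if $q$ is even. Let
\[
 M=\max\big\{\lceil2m/q\rceil,\lceil\epsilon^{-1/5}\rceil\big\}\le3\max\big\{m/q,\epsilon^{-1/5}\big\}.
\]
Then $M\ge2$ and $m\le Ma$, so that $P_mf=P_qf$. By Parseval's identity,
\[
 1\le\|P_qf\|^2\le\|f\|^2\le5,\qquad \|f-P_qf\|^2=\frac{h^2}{2M}\le M^{-5}\le\epsilon .
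\]
Hence $1-R_q^2\le\epsilon$. For $g\in\M_m$, write $g-P_qf=\sum_{|k|\le m}\beta_k\mathrm e^{-ik\lambda}$. This function is at least $h$ at the points $2\pi j/a$, $j=1,\dots,a$. Averaging over these points gives
\[
 h\le\sum_{|k|\le m,\ a\mid k}\beta_k\le\sqrt{3m/a}\ \|g-P_qf\|.
\]
Since $\|f-g\|^2=\|f-P_qf\|^2+\|g-P_qf\|^2$, we obtain
\[
 R_q^2-\bar R_m^2\ge\frac{ah^2}{15m}\ge\frac{q}{1920\,mM^4}\ge\frac{\Phi(q/m,\epsilon)}{1920\cdot81}\ge2^{-18}\Phi(q/m,\epsilon).
\]
\hfill\qed

\subsection{Proof of Theorem \ref{thm:mat}}

A lag window is an average of shifted scalar cutoffs, as in the IMS localization formula \citep[Section~3.1]{CFKS87}. We apply such cutoffs to the Lagrange multiplier of the projection onto $\K_m$, but make them matrix valued. At each time, the cutoff barely changes in the directions in which the multiplier is concentrated near that time. This gains the additional factor $q/m$.

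We index blocks by $\Z$, with $d_t=0$ for $t\notin\{1,\dots,L\}$, and write $\|\cdot\|_\op$ for the operator norm and $I$ for identity matrices.

\medskip\noindent{\it Step 1: Duality.}
Let $G$ be the projection of $B_mA$ onto $\K_m$, and let $D=G-B_mA$. Then $\langle G,D\rangle=0$, and $D$ belongs to the dual cone of $\K_m$ in the space of symmetric $m$-banded matrices. The convex cone $\{B_mU\mid U\succeq0\}$ is closed, because $B_m$ preserves the trace, and its dual in this space is $\K_m$. By the bipolar theorem, $D=B_mU$ for some $U=HH^\top$. From $\tr(H^\top GH)=\langle G,D\rangle=0$ we get $GH=0$. Moreover,
\begin{equation}\label{eq:dual}
 \langle A,D\rangle=-\|D\|^2,\qquad \dist(A,\K_m)^2=\|A-B_mA\|^2+\|D\|^2 .
\end{equation}
We may assume $D\ne0$. Let $H_t$ denote the $t$th block row of $H$.

We need a matrix form of the doubling property of positive definite functions \citep[cf.][]{GT19}:
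\begin{equation}\label{eq:dbl}
 \|B_lU\|^2\le5\,\frac{l+1}{k+1}\,\|B_kU\|^2,\qquad0\le k\le l .
\end{equation}
To prove it, split $\Z$ into consecutive intervals of $k+1$ points. Let $U^{ij}$ be the corresponding submatrices of $U$, and let $F_i$ be the sum of $H_t^\top H_t$ over the $i$th interval. Then $\|F_i\|=\|U^{ii}\|$ and
\[
 \|U^{ij}\|^2=\tr(F_iF_j)\le\tfrac12\big(\|U^{ii}\|^2+\|U^{jj}\|^2\big).
\]
For each $i$, at most $2\lceil l/(k+1)\rceil+1\le5(l+1)/(k+1)$ of the $U^{ij}$ meet the band of width $l$. As $\sum_i\|U^{ii}\|^2\le\|B_kU\|^2$, this proves \eqref{eq:dbl}.

\medskip\noindent{\it Step 2: The scalar cutoff.}
Put $n=m+1$, and let $\chi_t=\sin(\pi t/n)$ for $0\le t\le n$ and $\chi_t=0$ otherwise. From now on, the indices $u,v$ range over $\{0,\dots,m\}$. The increments $\xi_u=\chi_{u+1}-\chi_u$ satisfy $|\xi_u|\le\pi/n$ and $\sum_u\xi_u=0$. Since $\sum_t\chi_t^2=n/2$,
\begin{equation}\label{eq:w}
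 w_k:=\frac2n\sum_t\chi_t\chi_{t+k}\in[0,1],\qquad
 1-w_k=\frac1n\sum_t(\chi_{t+k}-\chi_t)^2\le\frac{\pi^2k^2}{n^2},
\end{equation}
and $w_k=0$ for $|k|\ge m$. Write $w\circ D=(w_{t-s}D_{ts})_{t,s}$. For $|k|\le k_0=\lfloor n/5\rfloor$ we have $w_k\ge1/2$, and \eqref{eq:dbl} gives $\|D\|^2\le25\|B_{k_0}D\|^2$. Hence
\begin{equation}\label{eq:contr}
 \|D-w\circ D\|\le\big(\|D\|^2-\tfrac34\|B_{k_0}D\|^2\big)^{1/2}\le0.985\,\|D\| .
\end{equation}

\medskip\noindent{\it Step 3: Matrix valued increments.}
Let $J=\{-m,\dots,2m\}$, $Q=\sum_{t\in J}H_t^\top H_t$ and $E=H(Q^+)^{1/2}$, where $Q^+$ is the Moore--Penrose inverse. Then
\begin{equation}\label{eq:E}
 GE=0,\qquad\sum_{t\in J}E_t^\top E_t\preceq I,\qquad E_tQE_s^\top=U_{ts}\quad(t,s\in J).
\end{equation}
Fix $\eta=10^{-12}$, put $\tau=\eta n/(2q)$, and define
\[
 W_u=\sum_{t=u-q+1}^{u+q}E_t^\top E_t,\qquad b_u=(I+\tau W_u)^{-1}.
\]
All indices $t$ occurring here lie in $J$, so $\sum_uW_u\preceq2qI$. As $0\preceq I-b_u\preceq\tau W_u$, it follows that
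\begin{equation}\label{eq:b}
 \sum_u(I-b_u)\preceq\eta nI,\qquad\sum_ub_u\succeq\frac n2I .
\end{equation}
We replace the increments $\xi_u$ by the matrices
\[
 a_u=b_u(\xi_uI-\Lambda),\qquad\Lambda=\Big(\sum_vb_v\Big)^{-1}\sum_v\xi_vb_v .
\]
By construction, $\sum_ua_u=0$. The symmetric matrix $\sum_v\xi_vb_v=-\sum_v\xi_v(I-b_v)$ lies between $-\pi\eta I$ and $\pi\eta I$, so $\|\Lambda\|_\op\le2\pi\eta/n$. Using $x/(1+\tau x)^2\le1/(4\tau)$ for $x\ge0$, we obtain
\begin{equation}\label{eq:a}
 \|a_u\|_\op\le\frac{2\pi}n,\qquad\|W_u^{1/2}a_u\|_\op^2\le\frac{2\pi^2q}{\eta n^3}.
\end{equation}

Next, we show that the total change of the increments is small. Put $z_u=a_u-\xi_uI=-\xi_u(I-b_u)-b_u\Lambda$. By $(I-b_u)^2\preceq I-b_u$ and \eqref{eq:b},
\[
 \sum_u\|(I-b_u)Q\|\le\Big(n\sum_u\tr\big(Q(I-b_u)Q\big)\Big)^{1/2}\le n\sqrt\eta\,\|Q\|,
\]
and thus $\sum_u\|z_uQ\|\le3\pi\sqrt\eta\,\|Q\|$. Consequently, the matrices
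\[
 \Theta_{uv}=a_uQa_v^\top-\xi_u\xi_vQ=z_uQa_v^\top+\xi_uQz_v^\top
\]
satisfy $\Theta_{uv}^\top=\Theta_{vu}$ and
\begin{equation}\label{eq:Theta}
 \sum_{u,v}\|\Theta_{uv}\|\le9\pi^2\sqrt\eta\,\|Q\| .
\end{equation}

\medskip\noindent{\it Step 4: The effect of one cutoff.}
Let $y$ have the block rows $y_t=E_t\big(\sum_{u<t}a_u\big)Q^{1/2}$. Like $\chi_t=\sum_{u<t}\xi_u$, they vanish unless $1\le t\le m$. Let $\Pi_u$ be the coordinate projection onto the times $t>u$. By \eqref{eq:E},
\begin{equation}\label{eq:Delta}
 \Delta^0:=yy^\top-(\chi_t\chi_sU_{ts})_{t,s}=\sum_{u,v}\Pi_uE\Theta_{uv}E^\top\Pi_v .
\end{equation}
With $\omega_{uv}=1$ for $u<v$ and $\omega_{uu}=1/2$, define
\[
 V=\sum_{u\le v}\omega_{uv}\Pi_uE\Theta_{uv}E^\top\Pi_v,\qquad
 \tilde V=\sum_{u\le v}\omega_{uv}B_m\big[(\Pi_u-I)E\Theta_{uv}E^\top\Pi_v\big].
\]
Then $\Delta^0=V+V^\top$, and we put $\tilde\Delta^0=\tilde V+\tilde V^\top$. Since $G$ is symmetric and $m$-banded with $GE=0$,
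\begin{equation}\label{eq:slack}
 \langle G,\Delta^0\rangle=\langle G,\tilde\Delta^0\rangle .
\end{equation}
The $(u,v)$ summand of $\tilde V$ is supported on the blocks $(t,s)$ with $t\le u\le v<s\le t+m$. Hence $\Delta^0$ and $\tilde\Delta^0$ are both $m$-banded and supported in $J\times J$. By \eqref{eq:E}, the restriction of $E\Theta_{uv}E^\top$ to any set of blocks in $J\times J$ has norm at most $\|\Theta_{uv}\|$. Thus \eqref{eq:Theta} gives
\begin{equation}\label{eq:small}
 \|\Delta^0\|,\ \|\tilde\Delta^0\|\le9\pi^2\sqrt\eta\,\|Q\| .
\end{equation}

Now consider the symmetric matrix
\[
 Y^0=\tilde\Delta^0-B_m\big(\tfrac12(\chi_t-\chi_s)^2U_{ts}\big)_{t,s}.
\]
It is supported in $J\times J$, and its diagonal blocks vanish. For $t<s$ we have $\sum_{t\le u\le v<s}\omega_{uv}\xi_u\xi_v=\frac12(\chi_s-\chi_t)^2$, so that
\[
 Y^0_{ts}=-\sum_{t\le u\le v<s}\omega_{uv}E_ta_uQa_v^\top E_s^\top,\qquad0<s-t\le m .
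\]
If $s-t\le q$, this sum has at most $q^2$ terms, and each of them satisfies $v-u<q$, $u-q<t\le u$ and $v<s\le v+q$. There are at most $nq$ pairs with $0\le v-u<q$. The Cauchy--Schwarz inequality and \eqref{eq:a} therefore yield
\begin{equation}\label{eq:five}
\begin{split}
 \|B_qY^0\|^2&\le2q^2\sum_{0\le v-u<q}\big\|W_u^{1/2}a_uQa_v^\top W_v^{1/2}\big\|^2\\
 &\le2q^2\cdot nq\cdot\Big(\frac{2\pi^2q}{\eta n^3}\Big)^2\|Q\|^2
 =\frac{8\pi^4}{\eta^2}\Big(\frac qn\Big)^5\|Q\|^2 .
\end{split}
\end{equation}

\medskip\noindent{\it Step 5: Averaging over shifts.}
For $j\in\Z$, repeat Steps 3 and 4 with the time origin moved to $j$. This gives matrices $Q^j,\Delta^j,\tilde\Delta^j,Y^j$, of which only finitely many are nonzero. Let
\[
 \Delta=\frac2n\sum_j\Delta^j,\qquad\tilde\Delta=\frac2n\sum_j\tilde\Delta^j,\qquad Y=\frac2n\sum_jY^j .
\]
By \eqref{eq:w}, \eqref{eq:Delta} and \eqref{eq:slack},
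\begin{equation}\label{eq:id}
 w\circ D+\Delta\succeq0,\qquad\langle G,\Delta\rangle=\langle G,\tilde\Delta\rangle,\qquad Y=\tilde\Delta+w\circ D-D .
\end{equation}
Each pair $(t,s)$ lies in at most $3n$ of the squares $(J+j)\times(J+j)$, and $\|Q^j\|$ is the norm of the restriction of $U$ to the $j$th square. By \eqref{eq:dbl},
\[
 \sum_j\|Q^j\|^2\le3n\|B_{3m}U\|^2\le45n\|D\|^2 .
\]
Hence any matrices $Z^j$ supported in these squares with $\|Z^j\|\le\theta\|Q^j\|$ satisfy
\[
 \Big\|\frac2n\sum_jZ^j\Big\|^2\le\frac4{n^2}\cdot3n\sum_j\|Z^j\|^2\le540\,\theta^2\|D\|^2 .
\]
Applying this to \eqref{eq:small} and \eqref{eq:five}, and using \eqref{eq:contr}, we find
\begin{equation}\label{eq:bounds}
 \|\Delta\|,\|\tilde\Delta\|\le0.003\|D\|,\qquad\|Y\|\le0.988\|D\|,\qquad\|B_qY\|\le C'(q/m)^{5/2}\|D\|,
\end{equation}
with an absolute constant $C'$.

\medskip\noindent{\it Step 6: Proof of \eqref{eq:m1}.}
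The matrices $\Delta$, $\tilde\Delta$ and $Y$ are $m$-banded, and $B_mA=G-D$. Hence \eqref{eq:id} gives $\langle A,\Delta\rangle=\langle A,\tilde\Delta\rangle+\langle D,\tilde\Delta-\Delta\rangle$. Since $A\succeq0$, it also gives $\langle A,w\circ D+\Delta\rangle\ge0$. Together with \eqref{eq:dual},
\[
 \|D\|^2\le\langle A,w\circ D+\Delta-D\rangle=\langle A,Y\rangle+\langle D,\tilde\Delta-\Delta\rangle .
\]
Moreover, $\langle A,Y\rangle\le\|B_mA-B_qA\|\,\|Y\|+\|B_qA\|\,\|B_qY\|$. Inserting \eqref{eq:bounds} shows that
\[
 \|D\|\le\kappa\|B_mA-B_qA\|+2C'(q/m)^{5/2}\|B_qA\|,\qquad\kappa=\frac{0.988}{0.994}<1 .
\]
The inequality $(\kappa x+z)^2\le x^2+z^2/(1-\kappa^2)$ now gives
\[
 \|D\|^2\le\|B_mA-B_qA\|^2+C(q/m)^5\|B_qA\|^2 .
\]
Adding $\|A-B_mA\|^2$ proves \eqref{eq:m1}.

\medskip\noindent{\it Step 7: Proof of \eqref{eq:m2}.}
Assume $\|A\|=1$ and put $\epsilon=\|A-B_qA\|^2$. If $\epsilon=0$, then $A\in\K_m$. If $\epsilon\ge(q/m)^5$, the claim follows from \eqref{eq:m1}. Otherwise $l=\lceil q\epsilon^{-1/5}\rceil\ge m$, and \eqref{eq:m1} provides $G'\in\K_l$ with $\|A-G'\|^2\le(1+C)\epsilon$. Thus $\|G'-B_mA\|^2\le C''\epsilon$ for an absolute constant $C''$. Since $\langle G',U\rangle\ge0$, \eqref{eq:dual} and \eqref{eq:dbl} give
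\[
 \|D\|^2=-\langle B_mA,U\rangle\le\langle G'-B_mA,B_lU\rangle\le\big(5C''\epsilon\, l/m\big)^{1/2}\|D\| .
\]
Therefore $\|D\|^2\le10C''(q/m)\epsilon^{4/5}$. As $\|A-B_mA\|^2\le\epsilon$, this proves \eqref{eq:m2} after enlarging $C$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:ord}}

(a) Let $q=q_\nu^*$. If $q=0$, then $\bar R_0^2=R_0^2\ge\nu$. Otherwise take $m=\lceil C\Psi\rceil q\le2CK(\nu,\delta)q$, with $C$ from Theorem~\ref{thm:fit}(a). If $\Psi=(\nu/\delta)^{1/5}$, that theorem gives $\bar R_m^2\ge(1-\delta/\nu)R_q^2\ge\nu-\delta$. If $\Psi=(1-\nu)^{4/5}/\delta$, it gives $\bar R_m^2\ge R_q^2-\delta\ge\nu-\delta$. So $C_1=2C$ suffices.

\medskip
(b) Let $c_1=2^{-20}$, $m=\max\{q,\lfloor c_1\Psi q\rfloor\}$, $x=q/m$ and $\Phi=\Phi(x,1-\nu)$. Take the density $f$ of Section~\ref{sec:A1} for $\epsilon=1-\nu$, with $p=p_0$ for odd $q$ and $p=p_-$ for even $q$. Then $\nu\le R_q^2\le1$ and
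\begin{equation}\label{eq:ratios}
 \bar R_m^2\le(1-2^{-18}\Phi)R_q^2,\qquad R_{q-1}^2\le0.9\,R_q^2 .
\end{equation}
The second inequality holds because the lags $\pm q$ contribute $1/2$ to $\|P_qf\|^2\le5$.

We now adjust $R_q^2$ to the value $\nu$. Among the convex combinations of the constant $1$ with Fej\'er kernels, there is an even trigonometric polynomial $\rho\ge0$ with mean $1$ and $\|\rho\|^2=R_q^2/\nu$. Replace $f(\lambda)$ by $f(\lambda)\rho(r\lambda)$, where $r>4Ma$ is an integer. Each Fourier coefficient of this product is a single product of a coefficient of $f$ and a coefficient of $\rho$. Thus $P_kf$ is unchanged for $k\le2Ma$, while $\|f\|^2$ is multiplied by $\|\rho\|^2$. Since
\[
 \bar R_k^2=\frac{\|P_kf\|^2-\dist(P_kf,\M_k)^2}{\|f\|^2},
\]
both $R_k^2$ and $\bar R_k^2$ are divided by $\|\rho\|^2$ for $k\le m$. The new density is that of a finite order MA process, and it satisfies \eqref{eq:ratios} with $R_q^2=\nu$.

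As $0.9\nu<\nu-\delta$, we have $q_\nu^*=q$ and $\bar q_{\nu-\delta}\ge q$. This proves (b) if $c_1\Psi<1$. If $c_1\Psi\ge1$, then $x\ge1/(c_1\Psi)$, and hence
\[
 \nu x^5\ge\delta/c_1,\qquad x(1-\nu)^{4/5}\ge\delta/c_1 .
\]
It follows that $\nu\Phi\ge\delta/(2c_1)$. For $\nu\ge1/2$ this is immediate, and for $\nu<1/2$ it follows from $\Phi\ge x^5/2$. By \eqref{eq:ratios}, $\bar R_m^2\le\nu-2\delta$, so that $\bar q_{\nu-\delta}\ge m+1\ge c_1\Psi q$.

\medskip
(c) Repeat the construction with $p_+$ in place of $p_-$, keeping $a$, $M$, $\rho$ and $r$. The Fourier coefficients of the two densities have equal absolute values, so all $R_k^2$ agree. For the second density $P_qf\ge7/8-h>0$. Hence $\bar R_q^2=R_q^2=\nu$ and $\bar q_\nu=q$.\hfill\qed

\subsection{Proof of Corollary \ref{cor}}

If $k\ge C_1K(\nu,\delta)$, then $\hat q\ge q_\nu^*$ implies $k\hat q\ge\bar q_{\nu-\delta}$ by Theorem~\ref{thm:ord}(a). If $k<c_1K(\nu,\delta)$, take the process of Theorem~\ref{thm:ord}(b) with Gaussian noise. It has finite order and is not white noise, so \eqref{eq:DK} applies. For this process, $\hat q\le q_\nu^*$ implies $k\hat q<\bar q_{\nu-\delta}$. Both claims now follow from \eqref{eq:DK} and the monotonicity of $\bar R_m^2$.\hfill\qed

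\end{document}
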